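\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}
\numberwithin{equation}{section}

\title{Guided Metropolis--Haar kernels without sufficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The guided Metropolis kernel of \citet{KS} requires a proposal that raises and lowers a statistic with equal probability. They proved this unbiasedness for Haar-mixture kernels that have a sufficient statistic. We remove the sufficiency assumption. For a connected ordered group, every irreducible Haar mixture of a kernel with a density is unbiased for some equivariant statistic. If ties may be broken at random, a corresponding result holds for arbitrary increasing actions on the line, with no density or moment condition. Irreducibility can be weakened to strong ergodicity on the orbit space, and among ergodic orbit chains this condition is also necessary. For one-parameter location and scale groups, the statistic solves a convex problem and gives the fastest possible guided proposal. We find it in closed form for all non-degenerate reversible Gaussian autoregressive kernels, including those for which no statistic is sufficient.
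\end{abstract}

\section{Introduction}
\subsection{Guided Metropolis kernel}

A reversible Markov chain is as likely to traverse a path backwards as forwards, and this can make Markov chain Monte Carlo methods slow. \citet{Gustafson} reduced such backtracking on $\R$ by proposing moves in one direction until a rejection occurs. To do the same on a general space $E$, one can define the two directions by the increase and the decrease of a statistic $\Delta$. If the proposal gives both directions the same probability from every state, it is called $\Delta$-unbiased. The guided kernel then keeps the usual acceptance probability, and its asymptotic variance is no larger than that of the Metropolis kernel.

The difficulty is to find $\Delta$. \citet{KS} start from a $\mu$-reversible kernel $Q$, average it over an ordered group $G$ acting on $E$, and obtain the Haar-mixture kernel $Q_*$. Their main result (Proposition 3.8 of the arXiv version) concerns an equivariant map $\Delta:E\to G$ that is sufficient. This requires, among other things, that the law of $\Delta y$ under $Q(x,\dif y)$ depend only on $\Delta x$. Under an additional absolute continuity condition, they show that $\Delta$ performs a symmetric random walk under $Q_*$, which is therefore unbiased. Sufficiency is a fragile property. The Gaussian autoregressive kernel loses it as soon as two coordinates have different step sizes.

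In this paper we treat $\Delta$ as the unknown of an equation, which says that $\Delta x$ is a median of $\Delta y$ under $Q_*(x,\dif y)$. Our main result, Theorem \ref{thm:main}, solves this equation under a mild ergodicity condition. For connected ordered groups, which include the groups in all the examples of \citet{KS}, it has the following consequence (Corollary \ref{cor:ordered}).
\begin{quote}
\emph{Suppose that there is an equivariant map from $E$ to $G$. If $Q$ has a density and $Q_*$ is irreducible, then $Q_*$ is $\Delta$-unbiased for some equivariant $\Delta:E\to G$.}
\end{quote}
Irreducibility is needed anyway if the Metropolis--Haar kernel is to converge to a target with positive density. The conclusion cannot be strengthened to the random-walk property, which may fail for every statistic (Proposition \ref{prop:ar}).

\subsection{Literature review}

Guided kernels are instances of lifting \citep{DHN,TCV}. \citet{AL} compared a lifted kernel with the reversible kernel that redraws the direction at each step. Unbiasedness makes the latter equal to the Metropolis kernel. \citet{GM} allow directions of unequal mass and correct the acceptance ratio by these masses. They show that the asymptotic variance is then at most essentially twice that of the Metropolis--Hastings kernel, and that this bound is optimal. For Haar-mixture proposals, our results give directions for which the factor is one and no masses have to be evaluated.

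Haar measures were used to accelerate samplers by \citet{LW}. The basic Haar-mixture proposal is the mixed preconditioned Crank--Nicolson kernel \citep{K17}, and \citet{KSweave} combined such mixtures with deterministic moves. To our knowledge, sufficiency has remained the only general criterion for their unbiasedness.

The median equation is known in analysis as the nonlocal $1$-Laplace equation. Its Dirichlet problem was studied by \citet{MPRT} and \citet{GoM}, and we take from this literature the treatment of ties by an antisymmetric function. Equivariant solutions are analogous to the plane-like minimisers of \citet{CL}, which were obtained from a convex cell problem by \citet{CT} and, for nonlocal periodic energies on $\R^d$, by \citet{DNVV}. The duality in Section \ref{sub:unique} follows the calibration argument of these works. Our existence proof does not minimise an energy, since a general action has no invariant distance. It uses monotonicity, and removes the randomness of a Young measure limit by taking quantiles. Strong ergodicity and its relation to the closedness of coboundaries come from ergodic theory \citep{Schmidt}. For the related passage from irreducibility to weak Poincar\'e inequalities, see \citet{ALPW}.

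\subsection{Construction of the paper}

Section \ref{sec:haar} describes the Haar-mixture kernel as seen from the orbit space. In Section \ref{sec:unbiased} we characterise the random-walk property, prove the existence theorem and show that it is sharp. Section \ref{sec:guided} treats the guided kernel, its uniqueness and optimality, and examples. Section \ref{sec:discussion} is a discussion.

\subsection{Some group related concepts}

Throughout, $G$ is a second countable, locally compact Hausdorff group. As in \citet{KS} it is unimodular, so its Haar measure $\nu$ is invariant under both translations and under inversion. It acts jointly measurably on a standard Borel space $E$. All maps are assumed measurable.

A function on $E$ is \emph{invariant} if $f(gx)=f(x)$, and a function on $E^2$ is invariant if $f(gx,gy)=f(x,y)$. The corresponding $\sigma$-algebras of invariant sets are $\I$ and $\I_2$. For real $f$ on $E$, put $\nabla f(x,y)=f(y)-f(x)$. A \emph{$G$-statistic} is a map $\Delta:E\to G$ with $\Delta gx=g\Delta x$. We call $G$ \emph{ordered} if it has a total order with Borel graph such that $a\le b$ implies $ca\le cb$. Right invariance of the order is not needed.

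A \emph{$G$-line} is an open interval $\LL$ with a jointly measurable action $(g,a)\mapsto g\cdot a$ by increasing bijections. An \emph{$\LL$-statistic} is a map $\Delta:E\to\LL$ with $\Delta gx=g\cdot\Delta x$. A \emph{frame} is a map $\tau:E\to G$ such that $\tau(gx)$ and $g\tau(x)$ act in the same way on $\LL$. Any $G$-statistic is a frame. Given a frame, the $\LL$-statistics are exactly the maps
\begin{equation}\label{eq:frame}
\Delta x=\tau(x)\cdot u(x),\qquad u:E\to\LL\ \text{invariant}.
\end{equation}
A \emph{translation line} is $\LL=\R$ with $g\cdot a=a+\chi(g)$, where $\chi$ is a continuous homomorphism onto $\R$. For example, $G=(\R_+,\times)$ has $\chi=\log$. Groups that cannot be ordered may also have lines. If $GL(q)$ acts on tuples of positive definite matrices by $x_i\mapsto gx_ig^\top$, we can take $\chi(g)=2\log|\det g|$ and $\tau(x)=(\det x_1)^{1/(2q)}I_q$.

\section{Haar-mixture kernel}\label{sec:haar}
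\subsection{Haar-mixture kernel and orbit chain}

We recall the construction of \citet{KS}. Let $\mu$ be a probability measure on $E$ and let $Q$ be a $\mu$-reversible Markov kernel. Assume that the $G$-invariant measure $\mu_*(H)=\int\mu(gH)\nu(\dif g)$ is $\sigma$-finite and that $\varrho=\dif\mu/\dif\mu_*$ exists. Set
\[
K(x,\dif g)=\varrho(gx)\nu(\dif g),\qquad Q_*(x,H)=\int_G K(x,\dif g)\,Q(gx,gH).
\]
The function $K(\cdot,G)$ is invariant and equals $1$ outside a $\mu_*$-null set. On that set we put $Q_*(x,\cdot)=\delta_x$. The \emph{Haar-mixture kernel} $Q_*$ is $\mu_*$-reversible \citep[Proposition 2.9]{KS}. Note that an invariant set is $\mu$-null if and only if it is $\mu_*$-null.

From now on $(X,Y)$ has the law $\Pb(\dif x\,\dif y)=\mu(\dif x)Q(x,\dif y)$, so it is exchangeable. Let $\I_X=X^{-1}\I$. For $f$ on $E^2$ we write $\Ex[f]=\Ex[f(X,Y)]$ and $Q_*f(x)=\int Q_*(x,\dif y)f(x,y)$.

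\begin{lemma}\label{lem:orbit}
If $f$ is bounded and invariant on $E^2$, then $Q_*f$ is invariant and $Q_*f(X)=\Ex[f\mid\I_X]$.
\end{lemma}

\begin{proof}
Let $F(x)=\int Q(x,\dif y)f(x,y)$. Off the exceptional set, the invariance of $f$ gives $Q_*f(x)=\int\varrho(gx)F(gx)\nu(\dif g)$, which is invariant in $x$. Since $\mu_*$ is $G$-invariant and $\nu$ is invariant under inversion,
\[
\int Q_*f\,\dif\mu=\iint\varrho(g^{-1}x)\varrho(x)F(x)\,\nu(\dif g)\mu_*(\dif x)=\int F\,\dif\mu=\Ex[f].
\]
Now replace $f(x,y)$ by $1_H(x)f(x,y)$ with $H\in\I$.
\end{proof}

Thus $Q_*$ restricts to a $\mu$-reversible Markov kernel on $(E,\I)$, which we call the \emph{orbit chain}. In stationarity, two consecutive states have the law of $(X,Y)$ on $\I\otimes\I$.

\subsection{Strong ergodicity}

\begin{definition}[Strong ergodicity]
The orbit chain is strongly ergodic if, for invariant functions $f_k:E\to[0,1]$,
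\[
\Ex|\nabla f_k|\to0\quad\Longrightarrow\quad\Var f_k(X)\to0 .
\]
\end{definition}

The term is used as in ergodic theory, and involves no rate of convergence. We call $Q_*$ \emph{irreducible} if $\mu_*\ll R(x,\cdot):=\sum_{n\ge0}2^{-n-1}Q_*^n(x,\cdot)$ for $\mu_*$-almost every $x$. This holds if $Q(x,\cdot)\gg\mu_*$ for all $x$. It also holds if the Metropolis kernel of $(Q_*,\Pi)$ is $\Pi$-irreducible for some $\Pi$ equivalent to $\mu_*$.

\begin{proposition}\label{prop:irreducible}
The orbit chain is strongly ergodic if $Q_*$ is irreducible, or if $Q$ has a spectral gap.
\end{proposition}

\begin{proof}
Let $\Ex|\nabla f_k|\to0$. Stationarity of the orbit chain gives $\int|\nabla f_k|\,\dif(\mu\otimes Q_*^n)\le n\Ex|\nabla f_k|$. Hence $\nabla f_k\to0$ in $\mu\otimes R$-probability. Under irreducibility $\mu\otimes\mu\ll\mu\otimes R$, and so $2\Var f_k(X)=\int|\nabla f_k|^2\dif(\mu\otimes\mu)\to0$. Under a spectral gap, $\Var f_k(X)$ is at most a constant times $\Ex|\nabla f_k|^2\le\Ex|\nabla f_k|$.
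\end{proof}

\section{Unbiasedness without sufficiency}\label{sec:unbiased}
\subsection{Unbiasedness}

Let $\Delta$ be an $\LL$-statistic, or a $G$-statistic for an ordered group. Let $\sgn_\Delta(x,y)$ be $1$, $0$ or $-1$ according as $\Delta y>\Delta x$, $\Delta y=\Delta x$ or $\Delta y<\Delta x$. This function is invariant.

\begin{definition}[Unbiasedness and weak unbiasedness]
A direction function is an invariant $\sigma:E^2\to[-1,1]$ such that $\sigma(y,x)=-\sigma(x,y)$ and $Q_*\sigma=0$ $\mu_*$-almost everywhere. It is a $\Delta$-guide if $\sigma=\sgn_\Delta$ on $\{\Delta x\ne\Delta y\}$. The kernel $Q_*$ is weakly $\Delta$-unbiased if a $\Delta$-guide exists, and $\Delta$-unbiased if $\sgn_\Delta$ itself is one.
\end{definition}

The second notion is that of \citet{KS}, read up to a null set of states, as their sufficiency assumption is. The first allows ties to be shared unevenly between the two directions. Since $\sigma(x,x)=0$, Lemma \ref{lem:orbit} shows that the two notions agree when
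\begin{equation}\label{eq:noties}
\Pb(\Delta X=\Delta Y,\ X\neq Y)=0 .
\end{equation}

\begin{lemma}\label{lem:parts}
Let $\sigma$ be a direction function and let $w:E\to\R$ be invariant. If $\sigma\nabla w$ has an integrable lower bound, then $\Ex[\sigma\nabla w]\le0$. If $\nabla w$ is integrable, then $\Ex[\sigma\nabla w]=0$.
\end{lemma}

\begin{proof}
Let $w_k$ be $w$ truncated to $[-k,k]$. Exchangeability and Lemma \ref{lem:orbit} give $\Ex[\sigma\nabla w_k]=-2\Ex[\sigma w_k(X)]=0$. Since $\sigma\nabla w_k$ lies between $0$ and $\sigma\nabla w$, Fatou's lemma proves the first claim. For the second, apply the first to $\pm w$.
\end{proof}

\subsection{Random-walk property}

Let $\Delta$ be a $G$-statistic. The kernel $Q_*$ has the \emph{random-walk property} if, for almost every $x$, the law of $(\Delta x)^{-1}\Delta y$ under $Q_*(x,\dif y)$ is a fixed measure $\Gamma$ that is invariant under inversion. For an ordered group this implies unbiasedness. The statistic is \emph{sufficient} if $\varrho(x)=h(\Delta x)$ and $Q(x,\Delta^{-1}(\cdot))=\widehat Q(\Delta x,\cdot)$ for $\mu_*$-almost every $x$, for some function $h$ and kernel $\widehat Q$. We first determine how far the random-walk approach reaches. This also removes the absolute continuity condition of \citet{KS}.

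\begin{proposition}\label{prop:rw}
The random-walk property holds if and only if $(\Delta X)^{-1}\Delta Y$ is independent of $\I_X$. It holds whenever $\Delta$ is sufficient.
\end{proposition}

\begin{proof}
Let $\Gamma_x$ be the law of $(\Delta x)^{-1}\Delta y$ under $Q_*(x,\dif y)$. By Lemma \ref{lem:orbit}, $\Gamma_X$ is the conditional law of $(\Delta X)^{-1}\Delta Y$ given $\I_X$. It is almost surely constant exactly under the stated independence. It then equals the unconditional law, which is invariant under inversion by exchangeability. If $\Delta$ is sufficient, then for almost every $x$,
\[
\Gamma_x(H)=\int h(g\Delta x)\widehat Q\bigl(g\Delta x,(g\Delta x)H\bigr)\nu(\dif g)=\int h(g)\widehat Q(g,gH)\nu(\dif g),
\]
which does not depend on $x$.
\end{proof}

\subsection{Existence of an unbiased statistic}

We say that $Q$ \emph{has a density} if, for $\mu$-almost every $x$, the restriction of $Q(x,\cdot)$ to $E\setminus\{x\}$ is absolutely continuous with respect to $\mu$.

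\begin{theorem}\label{thm:main}
Let $\LL$ be a $G$-line with a frame, and suppose that the orbit chain is strongly ergodic. Then $Q_*$ is weakly $\Delta$-unbiased for some $\LL$-statistic $\Delta$. If moreover $Q$ has a density and the stabiliser of each point of $\LL$ is $\nu$-null, then \eqref{eq:noties} holds for every $\LL$-statistic, and $Q_*$ is $\Delta$-unbiased.
\end{theorem}

If no point of $\LL$ is fixed by all of $G$, an $\LL$-statistic cannot be $\mu_*$-almost everywhere constant, so the solution is non-trivial. Translation lines have null stabilisers. Otherwise $\ker\chi$ would be open by Steinhaus' theorem, and $\chi(G)$ would be countable.

\begin{proof}
Identify $\LL$ with $(0,1)$ and extend the action to $[0,1]$ by fixing the end points. Write $\omega=(x,y)$ and $\bar\omega=(y,x)$. Inside expectations, $\omega=(X,Y)$ is regarded as a random element of $(E^2,\I_2)$. For $a,b\in[0,1]$ let
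\[
D(\omega,a,b)=\bigl(\tau(x)^{-1}\tau(y)\cdot b-a\bigr)+\bigl(b-\tau(y)^{-1}\tau(x)\cdot a\bigr).
\]
Both brackets, and hence $D$, have the sign of $\tau(y)\cdot b-\tau(x)\cdot a$. The function $D$ is invariant in $\omega$, continuous in $(a,b)$, strictly decreasing in $a$ and strictly increasing in $b$. Also $D(\bar\omega,b,a)=-D(\omega,a,b)$.

\medskip\noindent\emph{Step 1: approximate solutions.}
Let $\psi_n(t)=\max\{-1,\min\{1,nt\}\}$. For invariant $u:E\to[0,1]$ and $x\in E$, the function
\[
a\longmapsto\int Q_*(x,\dif y)\,\psi_n\bigl(D(\omega,a,u(y))\bigr)-\frac{a-1/2}{n}
\]
is continuous, strictly decreasing, positive at $0$ and negative at $1$. Let $Tu(x)$ be its zero. Then $Tu$ is measurable and invariant, and $u\le u'$ implies $Tu\le Tu'$. The iterates $T^k0$ therefore increase to an invariant function $u_n$. By dominated convergence,
\begin{equation}\label{eq:approx}
Q_*\sigma_n=\frac{u_n-1/2}{n},\qquad\text{where }\sigma_n(\omega)=\psi_n\bigl(D(\omega,u_n(x),u_n(y))\bigr).
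\end{equation}
Since $\sigma_n$ is antisymmetric, $\Ex[\sigma_n]=0$, and so $\Ex[u_n(X)]=1/2$.

\medskip\noindent\emph{Step 2: a randomised solution.}
We apply the compactness theorem for Young measures with compact metric range \citep{Valadier}. It gives a subsequence, and a random vector $(A,B,Z)\in[0,1]^2\times[-1,1]$ on an extension of $(E^2,\I_2,\Pb)$, such that
\begin{equation}\label{eq:young}
\Ex\bigl[F(\omega,u_n(X),u_n(Y),\sigma_n)\bigr]\to\Ex\bigl[F(\omega,A,B,Z)\bigr]
\end{equation}
for every bounded $F$ that is $\I_2$-measurable in $\omega$ and continuous in the other variables. Then $\Ex[A]=1/2$, and the following hold.
\begin{itemize}
\item[(i)] $(\omega,A,B,Z)$ and $(\bar\omega,B,A,-Z)$ have the same law.
\item[(ii)] There is an $\I$-measurable kernel $x\mapsto m_x$ such that, given $\omega$, the laws of $A$ and $B$ are $m_X$ and $m_Y$.
\item[(iii)] $\Ex[Z\mid\I_X,A]=0$.
\item[(iv)] $Z=\sgn D(\omega,A,B)$ almost surely on $\{D(\omega,A,B)\neq0\}$.
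\end{itemize}
Indeed, (i) holds before the limit. For bounded invariant $f$ and continuous $h$, Lemma \ref{lem:orbit} and \eqref{eq:young} give $\Ex[f(\omega)h(A)]=\Ex[Q_*f(X)h(A)]$. So the law of $A$ given $\omega$ is its law given $\I_X$, which with (i) proves (ii). For (iii), take $F=f(x)h(a)z$ and use \eqref{eq:approx}. For (iv), the bound $0\le|t|-t\psi_n(t)\le1/n$ gives $\Ex[|D|-ZD]=0$.

\medskip\noindent\emph{Step 3: the end points carry no mass.}
By (i) and (iii), $\Ex[Z(1_{\{B=1\}}-1_{\{A=1\}})]=0$. By (iv), the integrand equals $|1_{\{B=1\}}-1_{\{A=1\}}|$. Hence, with $\theta=\Pb(A=1)$,
\[
\Ex|B^k-A^k|\to0,\qquad\Var(A^k)\to\theta(1-\theta)\qquad(k\to\infty).
\]
By \eqref{eq:young} we can choose $n_k$ so that $f_k=(u_{n_k})^k$ satisfies $\Ex|\nabla f_k|\to0$ and $\Var f_k(X)\to\theta(1-\theta)$. Strong ergodicity gives $\theta\in\{0,1\}$, and $\Ex[A]=1/2$ gives $\theta=0$. In the same way $\Pb(A=0)=0$. After a change on an invariant null set, every $m_x$ is concentrated on $(0,1)$.

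\medskip\noindent\emph{Step 4: almost every quantile is a solution.}
Write $\Ex[Z\mid\omega,A,B]=z(\omega,A,B)$ with $|z|\le1$. By (i) and (iv), we can choose $z$ so that $z(\bar\omega,b,a)=-z(\omega,a,b)$ everywhere and $z=\sgn D$ wherever $D\ne0$. By the strict monotonicity of $D$, the function $z$ is non-increasing in $a$ and non-decreasing in $b$. For $p,q,r\in(0,1)$ put
\[
v_r(x)=\inf\{a:m_x([0,a])\ge r\}\in(0,1),\qquad\zeta(\omega,p,q)=z(\omega,v_p(x),v_q(y)).
\]
Take uniform variables $W,W'$ on $(0,1)$, independent of each other and of the rest, and define the ranks
\[
U=m_X([0,A))+Wm_X(\{A\}),\qquad V=m_Y([0,B))+W'm_Y(\{B\}).
\]
By (ii), each of $U$ and $V$ is uniform given $\omega$, and $A=v_U(X)$, $B=v_V(Y)$ almost surely. The triples $(\omega,U,V)$ and $(\bar\omega,V,U)$ have the same law. Since $U$ is measurable with respect to $\I_X$, $A$ and $W$, (iii) gives
\begin{equation}\label{eq:rank}
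\Ex[\zeta(\omega,U,V)\mid\I_X,U]=0 .
\end{equation}
For every $r$ we have
\begin{equation}\label{eq:key}
\Ex\Bigl[\bigl(\zeta(\omega,U,V)-\zeta(\omega,r,r)\bigr)\bigl(1_{\{V>r\}}-1_{\{U>r\}}\bigr)\Bigr]=0 .
\end{equation}
Here the contribution of $\zeta(\omega,U,V)$ vanishes by \eqref{eq:rank} and symmetry. That of $\zeta(\omega,r,r)$ vanishes because $U$ and $V$ have the same law given $\omega$.

The integrand in \eqref{eq:key} is non-negative: the first factor is non-negative if $U\le r<V$ and non-positive if $V\le r<U$. Integrating over $r$, we find that almost surely $\zeta(\omega,r,r)=\zeta(\omega,U,V)$ for almost every $r$ between $U$ and $V$. Since $U$ is uniform given $\omega$, it is almost surely a Lebesgue point of $r\mapsto\zeta(\omega,r,r)$. Therefore
\[
\zeta(\omega,U,U)=\zeta(\omega,U,V)\quad\text{almost surely},
\]
the case $U=V$ being trivial.

Let $\sigma^r=\zeta(\cdot,r,r)$, which is invariant and antisymmetric. By Lemma \ref{lem:orbit} and the independence of $U$ and $\omega$, equation \eqref{eq:rank} now reads $(Q_*\sigma^U)(X)=0$ almost surely. By Fubini's theorem, $\sigma^r$ is a direction function for almost every $r$. Fix such an $r$ and set $\Delta x=\tau(x)\cdot v_r(x)$. Since $D(\omega,v_r(x),v_r(y))$ has the sign of $\Delta y-\Delta x$, the function $\sigma^r$ is a $\Delta$-guide.

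\medskip\noindent\emph{Step 5: ties.}
If the stabilisers are null, then for any $\LL$-statistic $\Delta$ and $a\in\LL$,
\[
\mu_*(\Delta=a)=\int\mu(\Delta=g\cdot a)\,\nu(\dif g)=\int\nu(\{g:g\cdot a=\Delta x\})\,\mu(\dif x)=0,
\]
because each set in the last integral is empty or a coset of a stabiliser. Hence $\mu(\Delta=a)=0$. If $Q$ has a density, \eqref{eq:noties} follows.
\end{proof}

\subsection{Ordered groups}

We return to the setting of \citet{KS}, where no line is given in advance.

\begin{corollary}\label{cor:ordered}
Let $G\neq\{e\}$ be an ordered group, and let $E$ admit a $G$-statistic. Suppose that $Q_*$ is irreducible or, more generally, that the orbit chain is strongly ergodic.
\begin{itemize}
\item[(a)] There is a $G$-line $\LL$ without a common fixed point, and a non-decreasing equivariant map $\varphi:G\to\LL$. The kernel $Q_*$ is weakly unbiased for a non-constant $\LL$-statistic.
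\item[(b)] If $G$ is connected and $Q$ has a density, then $Q_*$ is $\Delta$-unbiased for a $G$-statistic $\Delta$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) By Proposition \ref{prop:irreducible} and Theorem \ref{thm:main}, it is enough to construct $\LL$ and $\varphi$. If $G$ is discrete, it is countable, and they are given by the classical dynamical realisation of a left order \citep[proof of Theorem 6.8]{Ghys}.

Otherwise let $\beta=\ell\nu$ be a probability measure with $\ell>0$. It has no atoms. Put $\varphi(g)=\beta(\{h:h\le g\})$. The integral $\int\varphi^k\dif\beta$ is the probability that the first of $k+1$ independent draws is the largest, namely $1/(k+1)$. So $\varphi$ is uniformly distributed under $\beta$. For $a\in[0,1]$ define
\[
g\cdot a=\beta(gH_a),\qquad H_a=\{\varphi\le a\}.
\]
Since $\beta(g\,\cdot)$ is equivalent to $\beta$, this is an increasing homeomorphism of $[0,1]$ in $a$. It is jointly measurable by Fubini's theorem. Lower sets of $G$ are nested, so two Borel lower sets of equal $\beta$-measure differ by a null set. Applied to $gH_a$ and $H_{g\cdot a}$, this gives $h\cdot(g\cdot a)=(hg)\cdot a$. Applied to $H_{\varphi(h)}$ and $\{k:k\le h\}$, it gives $g\cdot\varphi(h)=\varphi(gh)$. Thus $\varphi(G)$ is a dense orbit. It must lie in $\LL=(0,1)$, and no point of $\LL$ can be fixed by all of $G$.

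(b) The function $\varphi(g)=\int_{h\le e}\ell(gh)\nu(\dif h)$ is continuous, by continuity of translations in $L^1(\nu)$. So $\varphi(G)=(0,1)$. All stabilisers are then conjugate to $\{\varphi=\varphi(e)\}$, which is null. The fibres of $\varphi$ are $\sigma$-compact, so $\varphi$ has a Borel right inverse $\gamma$ \citep[Theorem 18.18]{Kechris}. Use the given $G$-statistic as the frame $\tau$, and write the solution in Theorem \ref{thm:main} as in \eqref{eq:frame}. Then $\Delta x=\tau(x)\gamma(u(x))$ is a $G$-statistic, and $\varphi\circ\Delta$ is that solution. Since $\varphi$ is non-decreasing and $\varphi\circ\Delta$ satisfies \eqref{eq:noties}, we have $\sgn_\Delta=\sgn_{\varphi\circ\Delta}$ almost surely.
\end{proof}

\subsection{Sharpness}

Let $S$ be a standard Borel space, and let $G=\R$ act on $E=\R\times S$ by translating the first coordinate. Invariant functions are functions on $S$, and the $G$-statistics are $\Delta(a,s)=a+u(s)$. Suppose that a random triple $(s,t,\xi)\in S^2\times\R$ has the same law as $(t,s,-\xi)$. With an independent standard normal variable $N_0$, the pair
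\begin{equation}\label{eq:realise}
X=(N_0-\xi/2,\ s),\qquad Y=(N_0+\xi/2,\ t)
\end{equation}
is exchangeable, and defines $\mu$ and $Q$. The measure $\mu_*$ is the product of the Lebesgue measure and the law of $s$, and $\mu\ll\mu_*$. So $Q_*$ is defined, and $(s,t)$ is a stationary step of its orbit chain.

\begin{example}[Ties must be shared]
Let $S=\{1,2\}$ and $t\ne s$. Given $s=1$, let $\xi$ be $0$ or $1$ with probabilities $2/3$ and $1/3$. The orbit chain is strongly ergodic. With $c=u(2)-u(1)$ we have $Q_*\sgn_\Delta=\frac23\sgn(c)+\frac13\sgn(c+1)\neq0$ on the first orbit. So, without a density, weak unbiasedness is the most that can be obtained.
\end{example}

A stationary chain on $S$ with step $(s,t)$ is \emph{ergodic} if $u(s)=u(t)$ almost surely only for almost surely constant $u$. An irrational rotation of the circle in a random direction is ergodic but not strongly ergodic.

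\begin{theorem}\label{thm:sharp}
For a stationary, reversible and ergodic chain on $S$, the following are equivalent.
\begin{itemize}
\item[(a)] The chain is strongly ergodic.
\item[(b)] Every Haar-mixture kernel on $\R\times S$ with this orbit chain is weakly unbiased for some $G$-statistic.
\end{itemize}
If (a) fails, there is a counterexample to (b) in which $(\Delta X,\Delta Y)$ has a Lebesgue density for every $G$-statistic $\Delta$.
\end{theorem}

\begin{proof}
Theorem \ref{thm:main} shows that (a) implies (b). Assume (b), and write $\nabla u=u(t)-u(s)$. Let $\mathcal W$ be the closure in $L^1$ of $\{\nabla f:f\text{ bounded}\}$, and let $\eta\in\mathcal W$. Since $\eta$ is antisymmetric, we can use \eqref{eq:realise} with $\xi=\eta(s,t)+N$, where $N$ is another independent standard normal variable. Given $(s,t)$, the pair $(\Delta X,\Delta Y)$ is a non-degenerate Gaussian vector. We use (b) only for these kernels, so the last claim will also follow.

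Let $\Delta(a,s)=a+u(s)$ have a guide $\sigma$, and put $c=\eta+\nabla u$. Then $\sigma=\sgn(c+N)$ almost surely, and $\sigma\nabla u\ge-|\eta|-|N|$. Lemma \ref{lem:parts} gives $\Ex[\sigma\nabla u]\le0$ and, by approximation, $\Ex[\sigma\eta]=0$. With $\Phi$ the standard normal distribution function,
\[
\Ex[c\,(2\Phi(c)-1)]=\Ex[\sigma c]\le0 .
\]
Hence $c=0$, that is, $\eta=\nabla(-u)$.

Let $\mathcal V$ be the space of equivalence classes of measurable $u$ with $\nabla u\in\mathcal W$. It is a complete metric vector space under $\Ex[\min\{|u(s)|,1\}]+\Ex|\nabla u|$. We have shown that the continuous linear map $\nabla:\mathcal V\to\mathcal W$ is onto. By the open mapping theorem for $F$-spaces, it is open. So if $0\le f_k\le1$ and $\Ex|\nabla f_k|\to0$, there are $u_k\to0$ in probability with $\nabla u_k=\nabla f_k$. By ergodicity $f_k-u_k$ is constant. Since the $f_k$ are uniformly bounded, $\Var f_k(s)\to0$.
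\end{proof}

\section{Guided Metropolis kernel}\label{sec:guided}
\subsection{$\Delta$-guided Metropolis--Haar kernel}

Let $\sigma$ be a direction function, and set
\[
Q_\pm(x,\dif y)=(1\pm\sigma(x,y))\,Q_*(x,\dif y).
\]
These are probability measures for almost every $x$; elsewhere we put $Q_\pm=Q_*$. If $\sigma$ is a $\Delta$-guide, then, off that null set, $Q_+$ never lowers $\Delta$ and $Q_-$ never raises it. Let $\Pi=\pi\mu_*$ be the target, let $\alpha(x,y)=\min\{1,\pi(y)/\pi(x)\}$, and let $P_*$ be the Metropolis kernel of $(Q_*,\Pi)$.

\begin{definition}[$\Delta$-guided Metropolis--Haar kernel]
Given a $\Delta$-guide $\sigma$, the kernel $P_G$ on $E\times\{-1,1\}$ moves from $(x,i)$ as follows.
\begin{enumerate}
\item Draw $y\sim Q_*(x,\cdot)$ and keep it with probability $(1+i\sigma(x,y))/2$. Repeat until a draw is kept, so that $y\sim Q_i(x,\cdot)$.
\item Move to $(y,i)$ with probability $\alpha(x,y)$, and otherwise to $(x,-i)$.
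\end{enumerate}
\end{definition}

The first step takes two draws on average and does not evaluate $\pi$. For $\sigma=\sgn_\Delta$ this is the kernel of \citet{KS}. The variance comparison of \citet{AL} also covers weak unbiasedness, and we include the short proof. For centred $f\in L^2(\Pi)$ and $\lambda\in[0,1)$, let $\Var_\lambda(f,P)=2\langle f,(1-\lambda P)^{-1}f\rangle-\|f\|^2$.

\begin{proposition}
The kernel $P_G$ preserves $\Pi_G=\Pi\otimes(\delta_{-1}+\delta_1)/2$, and $\Var_\lambda(f,P_G)\le\Var_\lambda(f,P_*)$.
\end{proposition}

\begin{proof}
Reversibility of $Q_*$ and antisymmetry of $\sigma$ give
\[
\Pi(\dif x)Q_+(x,\dif y)\alpha(x,y)=\Pi(\dif y)Q_-(y,\dif x)\alpha(y,x).
\]
So $P_GJ$ is $\Pi_G$-reversible, where $J$ flips the direction. Hence $\Pi_G$ is invariant and $P_G^*=JP_GJ$. The operator $H=1-\lambda(P_G+P_G^*)/2$ is positive and invertible. It acts as $1-\lambda P_*$ on functions of $x$ alone, because $Q_++Q_-=2Q_*$. For $h=(1-\lambda P_G)^{-1}f$ we have $\langle f,h\rangle=\langle h,Hh\rangle$, and thus
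\[
\langle f,h\rangle=2\langle f,h\rangle-\langle h,Hh\rangle\le\langle f,H^{-1}f\rangle=\langle f,(1-\lambda P_*)^{-1}f\rangle.\qedhere
\]
\end{proof}

\subsection{Uniqueness and optimality}\label{sub:unique}

Let $\LL$ be a translation line. Suppose that $\Delta_0$ is an $\LL$-statistic along which we would like to move, such as the logarithm of a norm. If $\nabla\Delta_0$ is integrable, define the \emph{speed} of a direction function by $\operatorname{sp}(\sigma)=\Ex[\sigma\nabla\Delta_0]$. By Lemma \ref{lem:orbit}, this is the mean increment of $\Delta_0$ under $\mu(\dif x)Q_+(x,\dif y)$.

\begin{theorem}\label{thm:unique}
Let $\Delta$ be a statistic on a translation line, with a $\Delta$-guide $\sigma$.
\begin{itemize}
\item[(a)] Let $\Delta'$ be another $\LL$-statistic, with a guide $\sigma'$. If $Q$ has a density, then $\sigma=\sigma'$ almost surely, so the guided kernels agree almost everywhere. If $\mu_*\otimes\mu_*\ll\Pb$, then $\Delta'-\Delta$ is almost everywhere constant.
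\item[(b)] If $\nabla\Delta_0$ is integrable, then
\[
\max_{\sigma'}\operatorname{sp}(\sigma')=\operatorname{sp}(\sigma)=\Ex|\Delta Y-\Delta X|=\min_{\Delta'}\Ex|\Delta'Y-\Delta'X|,
\]
where $\sigma'$ ranges over all direction functions and $\Delta'$ over all $\LL$-statistics. The kernel $Q_*$ is weakly unbiased for every minimiser.
\end{itemize}
\end{theorem}

\begin{proof}
(a) The function $w=\Delta'-\Delta$ is invariant. Where $\nabla w>0$, either $\nabla\Delta'>0$ or $\nabla\Delta<0$, so $\sigma'\ge\sigma$. Likewise $\sigma'\le\sigma$ where $\nabla w<0$. Thus $(\sigma'-\sigma)\nabla\arctan w$ is non-negative, and its mean is zero by Lemma \ref{lem:parts}. So $\sigma=\sigma'$ almost surely on $\{\nabla w\ne0\}$. On the complement $\nabla\Delta=\nabla\Delta'$, and the first claim follows from \eqref{eq:noties}.

In either case $\nabla\Delta\,\nabla\Delta'\ge0$ almost surely. Suppose that $\mu_*\otimes\mu_*\ll\Pb$, and replace $y$ by $gy$. For $\mu_*\otimes\mu_*$-almost every $(x,y)$ we obtain
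\[
(\nabla\Delta+\chi(g))(\nabla\Delta+\chi(g)+\nabla w)\ge0
\]
for almost every $g$, and hence for every $g$ by continuity. The choice $\chi(g)=-\nabla\Delta-\nabla w/2$ gives $\nabla w=0$.

(b) If $\nabla\Delta'$ is integrable, Lemma \ref{lem:parts} applied to $\Delta'-\Delta_0$ gives $\operatorname{sp}(\sigma')=\Ex[\sigma'\nabla\Delta']\le\Ex|\nabla\Delta'|$. Next, $\sigma\nabla(\Delta-\Delta_0)=|\nabla\Delta|-\sigma\nabla\Delta_0$ is at least $-|\nabla\Delta_0|$. The same lemma gives $\Ex|\nabla\Delta|\le\operatorname{sp}(\sigma)$, which proves the equalities. A minimiser $\Delta'$ satisfies $\sigma\nabla\Delta'=|\nabla\Delta'|$ almost surely. So $\sigma$ becomes a $\Delta'$-guide after a change on a null set.
\end{proof}

\subsection{Examples of $\Delta$-guided Metropolis--Haar kernels}

Let $G=\R_+$ act on $E=\R^d\setminus\{0\}$ by $(g,x)\mapsto g^{1/2}x$. Take
\[
\mu=\mathcal N_d(0,M),\qquad Q(x,\cdot)=\mathcal N_d(Cx,\Sigma),
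\]
where $CM$ is symmetric, and $M$ and $\Sigma=M-CMC^\top$ are positive definite. This is the general non-degenerate reversible Gaussian autoregressive kernel. Proposals of this kind, with step sizes adapted to each direction, were developed by \citet{Law}, \citet{CLM} and \citet{RS}. Here $\mu_*(\dif x)\propto(x^\top M^{-1}x)^{-d/2}\dif x$, and a draw from $Q_*(x,\cdot)$ is
\begin{equation}\label{eq:ar}
y=Cx+(x^\top M^{-1}x)^{1/2}\,\Sigma^{1/2}w/\|w'\|,\qquad w,w'\sim\mathcal N_d(0,I_d)\ \text{independent}.
\end{equation}
\citet{KS} treat scalar $C$ with the statistic $x^\top M^{-1}x$. In general one must use the covariance of the noise instead.

\begin{proposition}\label{prop:ar}
The kernel \eqref{eq:ar} is $\Delta$-unbiased for
\[
\Delta x=x^\top\Sigma^{-1}x .
\]
Up to a constant factor and a null set, no other $G$-statistic has this property. If $\Sigma$ is not a multiple of $M$, then no $G$-statistic has the random-walk property, and none is sufficient.
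\end{proposition}

\begin{proof}
The density of $(X,Y)$ is proportional to $e^{-q/2}$, where $q=x^\top M^{-1}x+(y-Cx)^\top\Sigma^{-1}(y-Cx)$. By exchangeability the two diagonal blocks of this quadratic form agree, so $q=\Delta x+\Delta y-2y^\top\Sigma^{-1}Cx$. Write $X=r\Theta$ and $Y=r'\Theta'$ with $r=(\Delta X)^{1/2}$ and $r'=(\Delta Y)^{1/2}$. Given $(\Theta,\Theta')$, the density of $(r,r')$ is proportional to
\[
(rr')^{d-1}\exp\bigl\{-(r^2+r'^2)/2+rr'\,\Theta'^\top\Sigma^{-1}C\Theta\bigr\},
\]
which is symmetric in $r$ and $r'$. Since $\Theta$ generates $\I_X$, Lemma \ref{lem:orbit} gives unbiasedness. Uniqueness is Theorem \ref{thm:unique}(a) for $\log\Delta$.

As $t\to\infty$, the probability that $\|w\|/\|w'\|>t$ is asymptotic to $c_dt^{-d}$ with $c_d>0$. Hence \eqref{eq:ar} gives
\[
Q_*(x,\{y:\Delta y>t^2\Delta x\})\sim c_d\left(\frac{x^\top M^{-1}x}{x^\top\Sigma^{-1}x}\right)^{d/2}t^{-d}.
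\]
This depends on $x$ unless $\Sigma$ is a multiple of $M$. A statistic with the random-walk property would be unbiased, and therefore a multiple of $\Delta$. The claim on sufficiency follows from Proposition \ref{prop:rw}.
\end{proof}

\begin{example}[Chi-squared mixture kernel with unequal step sizes]
Let $G=\R_+$ act on $\R_+^d$ by scalar multiplication. Let $\mu$ be a product of Chi-squared laws with $L_j$ degrees of freedom, and let $Q$ update the coordinates independently by
\[
y_j=\bigl\|\{(1-\rho_j)x_j\}^{1/2}e_1+\rho_j^{1/2}w_j\bigr\|^2,\qquad w_j\sim\mathcal N_{L_j}(0,I_{L_j}),\quad\rho_j\in(0,1],
\]
where $e_1$ is a unit vector. Then $(X,Y)$ consists of the squared block norms of the Gaussian pair above, with $M$ the identity and $C$ having the diagonal blocks $(1-\rho_j)^{1/2}I_{L_j}$. Invariant functions of $X$ are invariant functions of the Gaussian vector. So $Q_*$ is unbiased for $\Delta x=\sum_jx_j/\rho_j$.
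\end{example}

\begin{example}[Beta-Gamma mixture kernel with a common scale]
Let $\mu$ be a product of Gamma laws with shapes $k_j$ and rate $1$, and let $y_j=b_jx_j+c_j$. Here $b_j$ is Beta with parameters $(k_j\rho_j,k_j(1-\rho_j))$, $c_j$ is Gamma with shape $k_j(1-\rho_j)$ and rate $1$, $\rho_j\in(0,1)$, and all these variables are independent. \citet{KS} obtain sufficiency by using a separate scale for each coordinate. With a single scale, $G=\R_+$, the sum of the coordinates is a $G$-statistic and $Q$ has a positive density. By Corollary \ref{cor:ordered} and Theorem \ref{thm:unique}, $Q_*$ is unbiased for a positive function $\Delta$ that is homogeneous of degree one and unique up to a factor. We do not have a closed form for it.
\end{example}

\section{Discussion}\label{sec:discussion}

The existence of a guided version of a Haar-mixture kernel follows from reversibility, group invariance and strong ergodicity. Sufficiency is one way of recognising the right statistic, and the symmetry used in Proposition \ref{prop:ar} is another.

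When neither applies, the statistic has to be computed. On a translation line with integrable increments, Theorem \ref{thm:unique} reduces this to minimising $\Ex|\nabla\Delta_0+\nabla u|$ over invariant $u$. This is a least absolute deviations problem that does not involve the target. An approximate solution is not exactly unbiased, so a sampler based on it needs a correction such as that of \citet{GM}. We have not bounded the cost of this computation. The size of the variance reduction for a given target, and geometric ergodicity of the guided kernel, are also left open.

\end{document}
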